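# How Much Can Be Gained from Randomized Saturation Designs under Interference?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under interference, a randomized saturation design can estimate the total treatment effect more accurately than both the stratified design and the cluster-based design. We determine how large this advantage can be for the difference-in-means estimator. Under monotone linear interference, no saturation design improves the mean squared error of the better classical design by more than a factor $4/3$, up to an explicit correction that vanishes when no cluster carries a sizeable share of the interference. The constant is sharp. For the variance, we give an exact finite-sample formula for the largest possible gain of each design. In large experiments, this gain is at most $2$ for designs satisfying one skewness condition, and it is infinite exactly for partial population designs. Under monotone nonlinear interference, the largest gain in mean squared error grows quadratically in the steepness of the response to other clusters. The upper bounds hold in finite samples on every interference graph.

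**Keywords:** Interference, Saturation Designs, Cluster Randomization, Relative Efficiency

## 1 Introduction

An experimenter whose units are grouped into clusters has two classical options. The stratified design treats the same proportion of every cluster. The cluster-based design treats whole clusters, which tends to reduce interference bias at some cost in variance (Eckles et al., 2017). Randomized saturation designs (Hudgens and Halloran, 2008) lie in between: they allocate a list of treatment proportions to the clusters at random, and then randomize within each cluster. Baird et al. (2018) study how to choose this list for estimating direct and spillover effects.

For the total treatment effect, the closest work to ours is Cai, Pouget-Abadie and Airoldi (2022). They show that one of the two classical designs is optimal without interference, and that this fails under linear interference. They expand the variance in the first four moments of the proportions, minimize it over symmetric lists, and report a simulated variance reduction of about 17%. Offer-Westort and Dimmery (2021) also find that intermediate designs can beat both extremes, and propose tuning them on a pilot experiment.

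Other work studies worst-case risk. Viviano et al. (2023) characterize the worst-case mean squared error of cluster and saturation designs. Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory over designs and estimators. Worst-case risks do not limit the advantage of one design over another in a particular population.

This leaves a basic question, which to our knowledge has not been asked. If the experimenter knew the graph and all potential outcomes, how much could optimizing the proportions gain over simply picking the better classical design?

### Our contribution

We answer this question in three settings.

First, under monotone linear interference that is spread over many clusters, the mean squared error falls by at most about 25%. Moreover, each saturation design is matched to within this margin by one biased coin flip between the classical designs, simultaneously for all such graphs and outcomes.

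Second, for the variance, we compute the largest possible gain of every design exactly. The answer depends on skewness. When half of the units are treated, symmetric designs gain at most about a factor $2$, whereas a skewed design can have zero variance when neither classical design does.

Third, under monotone nonlinear interference, the largest gain in mean squared error is of order $(1+\Lambda)^2$, where $\Lambda$ measures how steeply outcomes respond to treatments in other clusters. In particular, the gain stays bounded when clusters are isolated, however nonlinear the response is.

Section 2 treats linear interference and Section 3 treats nonlinear interference. Section 4 discusses practical consequences. All proofs are in the appendices.

## 2 Gains under Linear Interference

### 2.1 Definitions

There are $N=Mn$ units in clusters $\mathcal C_1,\dots,\mathcal C_M$ of size $n$. A proportion $p$ of the units is treated, and $q=1-p$. We assume that $pM,qM,pn,qn$ are integers and at least $2$, so $M,n\ge4$.

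**Definition 1.** Let $\pi\in\{0,1/n,\dots,1\}^M$ have mean $p$. The *randomized saturation design* $\pi$ draws a uniformly random permutation $(P_1,\dots,P_M)$ of $\pi$. It then treats a uniformly random set of $nP_j$ units in each $\mathcal C_j$, independently across clusters. The *stratified design* $S$ has all entries equal to $p$. The *cluster-based design* $C$ has all entries in $\{0,1\}$.

Let $Z_i$ be the treatment indicator of unit $i$, and set
$$X_i=Z_i-p,\qquad x_j=P_j-p,\qquad v_j=P_j(1-P_j).$$
We write $P,x,v$ for $P_1,x_1,v_1$. Two summaries of a design will matter:
$$t=\frac{\mathbb E[x^2]}{pq},\qquad s=\mathbb E[vx]=(q-p)\mathbb E[x^2]-\mathbb E[x^3].$$
The first runs from $0$ at $S$ to $1$ at $C$, and $\mathbb E[v]=pq(1-t)$. The second measures skewness. It vanishes for both classical designs, and for every symmetric design when $p=1/2$.

The estimand is $TTE=N^{-1}\sum_i\{Y_i(\mathbf 1)-Y_i(\mathbf 0)\}$. The difference-in-means estimator is $\hat\tau=(Npq)^{-1}\sum_iX_iY_i(Z)$. We denote its variance and mean squared error under $\pi$ by $\mathrm{Var}_\pi$ and $\mathrm{MSE}_\pi$.

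**Definition 2.** The *gains* of a design are
$$G_{\rm MSE}(\pi)=\frac{\min\{\mathrm{MSE}_S,\mathrm{MSE}_C\}}{\mathrm{MSE}_\pi},\qquad G_{\rm Var}(\pi)=\frac{\min\{\mathrm{Var}_S,\mathrm{Var}_C\}}{\mathrm{Var}_\pi},$$
defined whenever the numerator is positive.

In this section, outcomes follow the weighted linear model (see Yu et al., 2022)
$$Y_i(Z)=\alpha_i+\beta_iZ_i+\sum_{k\ne i}T_{ik}Z_k,\qquad \gamma_i:=\sum_{k\ne i}T_{ik}.\tag{1}$$
The *graph model* of Cai et al. (2022) is the case where $T_{ik}=\gamma_i/|\mathcal N_i|$ on the neighborhood $\mathcal N_i$ of $i$, and $T_{ik}=0$ elsewhere. Interference is *monotone* if all $T_{ik}\ge0$. The case of all $T_{ik}\le 0$ follows by changing the sign of the outcomes. Eckles et al. (2017) and Pouget-Abadie et al. (2018) use such conditions to compare biases.

Give the pair $\{i,k\}$ the weight $w_{ik}=(T_{ik}+T_{ki})/N$. The total weight $W=\bar\gamma$ splits into a within-cluster part $W_{\rm in}$ and a between-cluster part $W_{\rm out}$. The following is a finite-sample version of the bias formula of Cai et al. (2022).

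**Proposition 3.** Under (1), with $\ell_i=(\alpha_i+q\beta_i+p\gamma_i)/(Npq)$,
$$\hat\tau-TTE=\sum_i\ell_iX_i+\sum_{i<k}w_{ik}\Big(\frac{X_iX_k}{pq}-1\Big).\tag{2}$$
The quantity $b_\pi=TTE-\mathbb E[\hat\tau]$ equals $tb_C+(1-t)b_S$, where
$$b_S=\frac{n}{n-1}W_{\rm in}+W_{\rm out},\qquad b_C=\frac M{M-1}W_{\rm out}.$$
If interference is monotone, then
$$b_\pi\ge(1-t)W+tW_{\rm out},\qquad b_\pi^2\ge t\,b_C^2+(1-t)^2b_S^2.\tag{3}$$

### 2.2 Mean squared error under a linear interference model

Let $W_j$ be the weight of the pairs with at least one member in $\mathcal C_j$. Define the *concentration* $\kappa=\max_jW_j/W\le1$, with $\kappa=0$ if $W=0$. It is typically of order $1/M$. For instance, in the monotone graph model with all degrees within a factor $r$ of each other, $\kappa\le(1+r)\max_i\gamma_i/(M\bar\gamma)$.

**Theorem 4.** Under monotone linear interference, every design $\pi$ satisfies
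$$t\,\mathrm{MSE}_C+(1-t)^2\,\mathrm{MSE}_S\le\Big(1+5\sqrt{\frac{\kappa}{pq}}\Big)^2\,\mathrm{MSE}_\pi .$$

The theorem needs no bound on the outcomes and no density assumption on the graph. The difficulty is that interference can cancel baseline noise under $\pi$ without doing so under $S$ or $C$. The proof shows that every such cancellation is paid for by the bias of $\pi$. Viviano et al. (2023) use a related idea to bound worst-case variance by worst-case bias.

Since $t+(1-t)^2\ge3/4$, we obtain our first answer. The same elementary inequality underlies the constant $4/3$ in selfish routing (Roughgarden and Tardos, 2002).

**Corollary 5.** Under monotone linear interference,
$$G_{\rm MSE}(\pi)\le\frac{\big(1+5\sqrt{\kappa/(pq)}\big)^2}{1-t+t^2}\le\frac43\Big(1+5\sqrt{\frac{\kappa}{pq}}\Big)^2 .$$
The same bounds hold with the better classical design replaced by the design that runs $C$ with probability $t/(1-t+t^2)$ and $S$ otherwise.

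This coin depends on neither the graph nor the outcomes. The comparison therefore also holds for average risk under a prior, and for worst-case risk over a class, given a common bound on $\kappa$. Even as a hedge between $S$ and $C$, a saturation design gains no more than this factor over a coin flip.

The next two examples show that the constant and the dependence on $\kappa$ are both needed. Both use the graph model on the disjoint union of the cluster cliques.

**Example 6 (Evenly spread interference).** With constant $\gamma_i$, so that $\kappa=1/M$, the parameters can be chosen to make $\mathrm{MSE}_\pi=t+(1-t)^2$ for all $\pi$. Every design with $t=1/2$ then has gain exactly $4/3$.

**Example 7 (Concentrated interference).** Let $p\le1/2$, and let $K$ clusters share all of the interference equally, so that $\kappa=1/K$. Gains arbitrarily close to $\kappa q/p$ occur in large experiments. Together with Corollary 5, this shows that the largest gain at this concentration has order $1+\kappa/(pq)$.

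Monotonicity is also needed. Take $\ell=0$, one positive weight for all within-cluster pairs, and one negative weight for all other pairs. Then (2) is nonrandom under each design. For any $t\in(0,1)$, the weights can be tuned so that $b_C<0=b_\pi<b_S$, and the gain is infinite.

### 2.3 Variance under a linear interference model

When only the variance counts, cancellations are no longer paid for by bias. To describe what is then possible, define five numbers that depend only on the design:
$$\begin{aligned}
\lambda_1&=\min_c\frac{\mathrm{Var}[P+cv]}{pq}=t-\frac{s^2}{pq\,\mathrm{Var}[v]},&
\lambda_2&=\frac{Q_\pi}{Q_C},\\
\lambda_3&=\min_c\frac{\mathbb E[v(1+cx)^2]}{pq}=1-t-\frac{s^2}{pq\,\mathbb E[vx^2]},\quad&
\lambda_4&=\frac{\mathbb E[v(v-\nu_n)]}{pq(pq-\nu_n)},\qquad
\lambda_5=\frac{\mathbb E[v_1v_2]}{(pq)^2}.
\end{aligned}$$
Here $Q_\pi=\frac14\mathbb E[(P_1-P_2)^2(P_3-P_4)^2]$, $\nu_n=(n-1)/n^2$, and $0/0=0$. Set
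$$a_C=\min\{\lambda_1,\lambda_2\},\qquad a_S=\min\{\lambda_3,\lambda_4,\lambda_5\}.$$

**Theorem 8.** Under (1), with coefficients of any sign,
$$\mathrm{Var}_\pi\ge a_C\mathrm{Var}_C+a_S\mathrm{Var}_S .$$
For every $M$, $n$ and $\pi$, the maximum of the gain over all models (1) is
$$\max G_{\rm Var}(\pi)=\frac1{a_C+a_S},$$
with $1/0=\infty$, and it is attained by a monotone model. Under monotone interference, the inequality also holds with $\mathrm{MSE}$ in place of $\mathrm{Var}$, whatever the value of $\kappa$.

Call $\pi$ a *partial population design* if its set of values is $\{0,y\}$ or $\{y,1\}$ for some $0<y<1$. The first type is the design of Moffitt (2001), and the second is its mirror image.

**Corollary 9.**

(a) If $s=0$, then $a_C+a_S\ge\frac12-3/(pq\min\{M,n\})$. The variance gain is therefore at most $2+o(1)$ as $M,n\to\infty$ with $p$ fixed.

(b) Fix the distribution of $P$, with $0<t<1$, and let $M,n\to\infty$. Then
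$$\max G_{\rm Var}(\pi)\longrightarrow\frac1{\min\{\lambda_1,t^2\}+\min\{\lambda_3,(1-t)^2\}} .$$
The limit equals $2$ when $s=0$ and $t=1/2$. It is infinite if and only if $\pi$ is a partial population design.

Infinite gains already occur in the graph model.

**Example 10 (A design with zero variance).** Take the disjoint union of the cluster cliques. Let $\gamma$ be any vector that varies within some cluster and whose cluster totals are not all equal. For every design with values $\{0,y\}$, $y<1$, there are baselines $\alpha$ such that $\mathrm{Var}_\pi=0$, while $\mathrm{Var}_S>0$ and $\mathrm{Var}_C>0$.

At $p=1/2$, every design in the symmetric family optimized by Cai et al. (2022) has $s=0$. By Corollary 9(a) and Example 10, restricting to that family can cost an unbounded factor in variance.

The table lists the limiting largest gains of four designs at $p=1/2$, computed from Corollaries 5 and 9 and Example 6.

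| Proportions | Shares of clusters | $t$ | MSE gain as $\kappa\to0$ | Variance gain |
|---|---|---|---|---|
| $1/3,\ 2/3$ | $1/2,\ 1/2$ | $1/9$ | $81/73$ | $81/65$ |
| $1/4,\ 3/4$ | $1/2,\ 1/2$ | $1/4$ | $16/13$ | $8/5$ |
| $0,\ 1/2,\ 1$ | $1/4,\ 1/2,\ 1/4$ | $1/2$ | $4/3$ | $2$ |
| $0,\ 3/4$ | $1/3,\ 2/3$ | $1/2$ | $4/3$ | $\infty$ |

## 3 Gains under Nonlinear Interference

We now drop linearity and suppose that
$$Y_i(Z)=\alpha_i+\beta_iZ_i+g_i(Z).\tag{4}$$
Here $g_i$ is any coordinatewise nondecreasing function that does not depend on $Z_i$, with $g_i(\mathbf 0)=0$. Let $\gamma_i=g_i(\mathbf 1)$, and let $T_{ik}$ be the largest change in $g_i$ that switching $Z_k$ alone can cause. Define the *cross-cluster steepness*
$$\Lambda=\frac{\sum_j\sum_{i\in\mathcal C_j}\sum_{k\notin\mathcal C_j}T_{ik}}{\sum_i\gamma_i},$$
with $0/0=0$. Monotone linear interference has $\Lambda\le1$, and isolated clusters have $\Lambda=0$.

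**Theorem 11.** There is a constant $c_p$, depending only on $p$, such that every design satisfies, under (4),
$$\mathrm{MSE}_S\le c_p\,\mathrm{MSE}_\pi\quad\text{if }t\le\tfrac12,\qquad \mathrm{MSE}_C\le c_p(1+\Lambda)^2\,\mathrm{MSE}_\pi\quad\text{if }t>\tfrac12 .$$
In particular, $G_{\rm MSE}(\pi)\le c_p(1+\Lambda)^2$.

The quadratic rate is attained, even when all units respond in the same way to their fraction $\rho_i$ of treated neighbors.

**Example 12 (A tipping point).** Let $\Lambda_0\ge2$ be an integer with $y=1-1/\Lambda_0>p$. Arrange the clusters in pairs. Join each unit to its $n-1$ cluster-mates, and to $n/2-1$ units of the partner cluster through a regular bipartite graph. Let $Y_i=\psi(\rho_i)$, where $\psi$ is $0$ up to $y/3$, is $1$ from $1/3$ on, and is linear in between. Then $\Lambda\le\Lambda_0$, and the design with values $\{0,y\}$ satisfies
$$\liminf_{n\to\infty}G_{\rm MSE}(\pi)\ge q^2(\Lambda_0-1)^2 .$$

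Here a fully treated cluster pushes its untreated partner past the tipping point, and a slightly lower saturation does not. For large $\Lambda_0$, partial saturation therefore has less *bias* than both classical designs. By Proposition 3, this cannot happen under monotone linear interference.

## 4 Conclusion and Practical Considerations

When spillovers are linear, share a sign and are spread over many clusters, the important decision is between the two classical designs. Optimizing the proportions then saves at most about a quarter of the mean squared error, or 13.4% of its square root. Within model (4), and for fixed $p$, arbitrarily large savings require a steep response to other clusters.

We have not optimized the constant $5$ in Theorem 4 or the constant $c_p$. With a few dozen clusters, Theorem 8 is usually the more useful bound, and it can be computed before any data are collected. For example, take $M=40$, $n=50$, and proportions $0.14$ and $0.86$ in equal numbers. The gain in mean squared error is then below $2.1$ for every monotone linear model.

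Our results concern the difference-in-means estimator on a fixed partition into equal clusters. Intermediate proportions remain useful for estimating spillovers, and for estimators that extrapolate to remove bias (Jiang and Wang, 2023). The bounds also do not cover the deterministic saturation designs of Cai et al. (2022), which match proportions to specific clusters.

## A Decomposition of the Difference-in-means Estimator

### A.1 Proof of Proposition 3

The identities $X_iZ_i=qX_i+pq$ and $X_iZ_k=X_iX_k+pX_i$ give (2). We have $\mathbb E[X_i]=0$ and $\mathbb E[X_i^2]=pq$, and for $i\ne k$,
$$\frac{\mathbb E[X_iX_k]}{pq}=\begin{cases}t-\dfrac{1-t}{n-1}&\text{in the same cluster},\\[2mm]-\dfrac t{M-1}&\text{in different clusters}.\end{cases}\tag{5}$$
This gives the formula for $b_\pi$. Under monotonicity, $b_S\ge W$ and $W_{\rm out}\le b_C\le2b_S$. The first part of (3) follows at once. For the second,
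$$b_\pi^2-tb_C^2-(1-t)^2b_S^2=t(1-t)\,b_C\,(2b_S-b_C)\ge0.\qquad\square$$

### A.2 Two moment calculations

Call a symmetric array $H$ with zero diagonal *harmonic* if its rows sum to zero. Write $H(y)=\sum_{i<k}H_{ik}y_iy_k$ and $\|H\|^2=\sum_{i<k}H_{ik}^2$. Adding a constant to all coordinates of $y$ does not change $H(y)$.

By orthogonal projection, every symmetric $m\times m$ array with zero diagonal can be written, off the diagonal, as
$$d_{ik}=\bar d+r_i+r_k+H_{ik}.\tag{6}$$
Here $\bar d$ is the mean off-diagonal entry, $r$ is the centered vector of row sums divided by $m-2$, and $H$ is harmonic with $\|H\|^2\le\sum_{i<k}d_{ik}^2$.

**Lemma 13.** Let $y$ be a uniform permutation of a vector of length $m\ge4$ with central moments $\mu_2,\mu_4$, and let $H$ be harmonic. Then $\mathbb E[H(y)\mid y_i]=0$ for each $i$, and $\mathbb E[H(y)^2]=Q\|H\|^2$, where
$$Q=\tfrac14\mathbb E[(y_1-y_2)^2(y_3-y_4)^2]=\frac{m\{(m^2-3m+3)\mu_2^2-(m-1)\mu_4\}}{(m-1)(m-2)(m-3)}.\tag{7}$$

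*Proof.* The entries of $H$ sum to zero over the pairs containing $i$, and also over the other pairs. Exchangeability then gives the first claim.

The products $H_{ik}H_{i'k'}$ sum to $\|H\|^2$ over equal pairs, to $-2\|H\|^2$ over pairs sharing one index, and to $\|H\|^2$ over disjoint pairs. Hence $\mathbb E[H(y)^2]=Q\|H\|^2$ with
$$Q=\mathbb E[y_1^2y_2^2-2y_1^2y_2y_3+y_1y_2y_3y_4],$$
which is the first expression in (7). For the second, center $y$ and let $S_k=m\mu_k$. Summed over ordered tuples of distinct indices, the three monomials give $S_2^2-S_4$, $2S_4-S_2^2$ and $3S_2^2-6S_4$. Dividing by the numbers of tuples gives (7). $\square$

For a binary vector with variance $v$, we have $\mu_4=v(1-3v)$. The expression in braces in (7) is then $m^2v^2-(m-1)v$.

**Lemma 14.** Every design satisfies $|s|\le pq\,t(1-t)$ and $tQ_C-Q_\pi\le4pq\,t(1-t)$.

*Proof.* By Cauchy–Schwarz, $\mathbb E[P(1-P)^2]\ge\mathbb E[v]^2/p=pq^2(1-t)^2$. Therefore
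$$s=q\,\mathbb E[v]-\mathbb E[P(1-P)^2]\le pq^2t(1-t).$$
Replacing $P$ by $1-P$ gives $s\ge-p^2q\,t(1-t)$.

Next, multiply the identity $x^2=pq+(q-p)x-v$ by $x^2$ and take expectations. Since $\mathbb E[x^3]=(q-p)pq\,t-s$,
$$\mathbb E[x^4]=t\,pq(1-3pq)-(q-p)s-\mathbb E[vx^2]\le t\,pq(1-3pq)+pq\,t(1-t).$$
Substituting in (7) and using $pq\le1/4$,
$$tQ_C-Q_\pi\le pq\,t(1-t)\,\frac{M(M^2+M-1)}{4(M-1)(M-2)(M-3)} .$$
The last fraction is at most $\frac14\cdot\frac M{M-1}\cdot\frac M{M-2}\cdot\frac{M+1}{M-3}\le\frac{10}3$. $\square$

### A.3 An exact variance decomposition

The next lemma is a two-stage form of the Hoeffding decomposition for sampling without replacement (see Bloznelis and Götze, 2001). It regroups the variance studied by Cai et al. (2022) into five nonnegative terms, with no remainder. Let $\xi^j=(Z_i-P_j)_{i\in\mathcal C_j}$.

**Lemma 15.** Let $f=\sum_i\ell_iX_i+\sum_{i<k}d_{ik}X_iX_k$, with $d$ symmetric and $d_{ii}=0$. Up to a term that is nonrandom under each design,
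$$f=\sum_jh_j(P_j)+H^0(x_1,\dots,x_M)+\sum_j\Big\langle u^j+\sum_lx_lr^{jl},\,\xi^j\Big\rangle+\sum_jH^j(\xi^j)+\sum_{j<l}\langle\xi^j,K^{jl}\xi^l\rangle.\tag{8}$$
The $h_j$ are polynomials of degree at most two with $\sum_jh_j=0$. The vectors $u^j,r^{jl}$ are centered, the arrays $H^0,H^j$ are harmonic, and each $K^{jl}$ has zero row and column sums. None of them depends on the design.

For any coefficients with these properties, the variance of (8) is $A_1(\pi)+\dots+A_5(\pi)$, where
$$\begin{aligned}
A_1&=\frac M{M-1}\sum_j\mathrm{Var}[h_j(P)],\qquad A_2=Q_\pi\|H^0\|^2,\\
A_3&=\frac n{n-1}\sum_j\mathbb E\Big[v_j\Big\|u^j+\sum_lx_lr^{jl}\Big\|^2\Big],\\
A_4&=\frac{n^3\,\mathbb E[v(v-\nu_n)]}{(n-1)(n-2)(n-3)}\sum_j\|H^j\|^2,\qquad A_5=\frac{n^2\,\mathbb E[v_1v_2]}{(n-1)^2}\sum_{j<l}\|K^{jl}\|_F^2 .
\end{aligned}$$
In particular, $A_1=A_2=0$ under $S$, and $A_3=A_4=A_5=0$ under $C$.

Let $D_{jl}$ be the sum of $d_{ik}$ over the pairs joining $\mathcal C_j$ to $\mathcal C_l$, and let $D_{jj}$ be the sum over the pairs inside $\mathcal C_j$. The coefficients of $f$ satisfy:

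(i) The quadratic coefficient of $h_j$ is $e_j-\bar e$, where $e_j=\frac n{n-1}D_{jj}-\frac1{M-2}\sum_{l\ne j}D_{jl}$.

(ii) $r^{jl}$ is the centered version of $(\sum_{k\in\mathcal C_l}d_{ik})_{i\in\mathcal C_j}$, multiplied by $\frac n{n-2}$ if $l=j$.

(iii) $\|H^0\|^2\le\sum_{j<l}D_{jl}^2$, and $\sum_j\|H^j\|^2+\sum_{j<l}\|K^{jl}\|_F^2\le\sum_{i<k}d_{ik}^2$.

*Proof.* Write $X_i=x_j+\xi^j_i$ for $i\in\mathcal C_j$. The linear part of $f$ contributes only to the $u^j$ and to the affine parts of the $h_j$.

For $j<l$, let $K^{jl}$ be the doubly centered block of $d$ between the two clusters. That block contributes
$$D_{jl}x_jx_l+x_l\langle r^{jl},\xi^j\rangle+x_j\langle r^{lj},\xi^l\rangle+\langle\xi^j,K^{jl}\xi^l\rangle.$$
Apply (6) to the block inside $\mathcal C_j$, and use $X_i^2=pq+(q-p)X_i$. That block contributes
$$\frac{D_{jj}}{n-1}\{nx_j^2-(q-p)x_j-pq\}+\Big(x_j-\frac{q-p}n\Big)\langle r^{jj},\xi^j\rangle+H^j(\xi^j).\tag{9}$$
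Finally, apply (6) to $(D_{jl})_{j\ne l}$. Since $\sum_jx_j=0$,
$$\sum_{j<l}D_{jl}x_jx_l=-\sum_j(\bar D/2+r_j)x_j^2+H^0(x_1,\dots,x_M).$$
Collect the terms that depend on a single $P_j$, and subtract their average polynomial $\bar h$. The sum $\sum_j\bar h(P_j)$ is nonrandom under each design. This proves (8) and (i)–(iii).

For the variance, condition on $(P_1,\dots,P_M)$. The vectors $\xi^j$ are then independent, with mean zero and covariance $\frac n{n-1}v_j(I-\frac1n\mathbf 1\mathbf 1^\top)$. By independence and Lemma 13, all summands in the last three sums of (8) have conditional mean zero and are conditionally uncorrelated. Their expected conditional variances give $A_3,A_4,A_5$.

By Lemma 13 again, the $H^0$ term has variance $A_2$ and is uncorrelated with every $h_j(P_j)$. For $j\ne l$,
$$\mathrm{Cov}[h_j(P_j),h_l(P_l)]=-\frac{\mathrm{Cov}[h_j(P),h_l(P)]}{M-1}.$$
Together with $\sum_jh_j=0$, this gives $A_1$. $\square$

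## B Analysis for the Linear Interference Model

### B.1 Proof of Theorem 4 and Corollary 5

Apply Lemma 15 to (2), so that $d_{ik}=w_{ik}/(pq)\ge0$. Write $\eta^2=\kappa/(pq)$ and $b=b_\pi$. We use $(1-t)W\le b$, which follows from (3), together with
$$\sum_jW_j^2\le2\kappa W^2,\qquad\sum_i\Big(\sum_kw_{ik}\Big)^2\le2\kappa W^2,\qquad\sum_{i<k}w_{ik}^2\le\kappa W^2 .$$
These hold because each quantity being squared is at most $\kappa W$, and the quantities sum to at most $2W$, $2W$ and $W$, respectively.

**Term 1.** Write $h_j(P)=\text{const}+a_jP+c_jv$. Then $A_1(C)=\frac M{M-1}pq\|a\|^2$. By (i), $c_j=-(e_j-\bar e)$ and $|e_j|\le\frac43W_j/(pq)$, so $\|c\|^2\le\frac{32}9\kappa W^2/(pq)^2$. For $t>0$, Cauchy–Schwarz gives
$$\mathrm{Var}[h_j(P)]\ge\frac{\mathrm{Cov}[h_j(P),P]^2}{pq\,t}=pq\,t\Big(a_j+\frac s{pq\,t}\,c_j\Big)^2 .$$
By Lemma 14, $|s|/(pq\,t)\le1-t$. The triangle inequality then gives
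$$\sqrt{tA_1(C)}\le\sqrt{A_1(\pi)}+(1-t)\sqrt{\tfrac43pq}\,\|c\|\le\sqrt{A_1(\pi)}+\sqrt5\,\eta b .$$
This also holds when $t=0$.

**Term 2.** By (iii), $\|H^0\|^2\le\kappa WW_{\rm out}/(pq)^2$. Lemma 14, the arithmetic–geometric mean inequality and (3) give
$$tA_2(C)-A_2(\pi)\le4\eta^2\cdot(1-t)W\cdot tW_{\rm out}\le\eta^2b^2 .$$
Hence $\sqrt{tA_2(C)}\le\sqrt{A_2(\pi)}+\eta b$.

**Term 3.** Suppose $t<1$, and set
$$z^j=\sum_l\frac{\mathbb E[v_jx_l]}{\mathbb E[v_j]}\,r^{jl}.$$
Jensen's inequality, under the law reweighted by $v_j$, gives
$$A_3(\pi)\ge\frac n{n-1}\,pq(1-t)\sum_j\|u^j+z^j\|^2 .$$
The coefficients defining $z^j$ lie in $[-1,1]$. By (ii), $z^j$ is the centered version of a vector whose $i$th entry is at most $2\sum_kw_{ik}/(pq)$ in absolute value. Hence $\sum_j\|z^j\|^2\le8\kappa W^2/(pq)^2$. Since $A_3(S)=\frac n{n-1}pq\sum_j\|u^j\|^2$, the triangle inequality gives
$$(1-t)\sqrt{A_3(S)}\le\sqrt{(1-t)A_3(\pi)}+\sqrt{\tfrac{32}3}\,\eta(1-t)W\le\sqrt{A_3(\pi)}+\sqrt{11}\,\eta b .$$
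This also holds when $t=1$.

**Terms 4 and 5.** Under $S$, the first expression in (7) bounds the coefficient in $A_4$ by $\frac14\mathbb P(Z_i\ne Z_k)\le pq$, for distinct $i,k$ in one cluster. The coefficient in $A_5$ is at most $\frac{16}9(pq)^2\le pq$. By (iii),
$$(1-t)\sqrt{A_4(S)+A_5(S)}\le\eta(1-t)W\le\eta b .$$

Combine the four bounds by the triangle inequality in $\mathbb R^4$. Since $5+1+11+1<25$,
$$\sqrt{t\,\mathrm{Var}_C+(1-t)^2\mathrm{Var}_S}\le\sqrt{\mathrm{Var}_\pi}+5\eta b .$$
Adding the squared biases by (3), and using $b\le\sqrt{\mathrm{MSE}_\pi}$,
$$\sqrt{t\,\mathrm{MSE}_C+(1-t)^2\mathrm{MSE}_S}\le\sqrt{\big(\sqrt{\mathrm{Var}_\pi}+5\eta b\big)^2+b^2}\le(1+5\eta)\sqrt{\mathrm{MSE}_\pi}.$$
This proves the theorem. Dividing its left side by $1-t+t^2$ gives the mean squared error of the coin-flip design, which is at least $\min\{\mathrm{MSE}_S,\mathrm{MSE}_C\}$. This proves the corollary. $\square$

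### B.2 Proof of Examples 6 and 7

On disjoint cliques with parameters constant in each cluster, (2) and (9) give
$$\hat\tau-TTE=\sum_j\Big(a_jx_j-\frac{\omega_jv_j}{pq}\Big),\qquad\omega_j=\frac{nW_j}{n-1}.$$
The $\omega_j\ge0$ can be chosen freely through $\gamma$, and then the $a_j$ freely through $\alpha$.

For Example 6, take $\omega_j=1/M$. The error becomes $\sum_ja_jx_j-(1-t)$. Choose $a$ so that the sum has variance $1$ under $C$. Its variance under $\pi$ is then $t$.

For Example 7, take $\omega_j=1/K$ for $j\le K$ and $\omega_j=0$ otherwise, with $a_j=(1-y)\omega_j/(pq)$. Under the design with values $\{0,y\}$, we have $v_j=(1-y)P_j$, so the error is the constant $-(1-y)/q$. On the other hand,
$$\mathrm{MSE}_S=1,\qquad\mathrm{MSE}_C=\frac{(1-y)^2}{pqK}\cdot\frac{M-K}{M-1}.$$
For $y$ close enough to $1$, the gain is $\frac q{pK}\cdot\frac{M-K}{M-1}$. This tends to $\kappa q/p$ as $M\to\infty$. $\square$

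### B.3 Proof of Theorem 8

We compare the five terms of Lemma 15 separately. For $h=\text{const}+aP+cv$, the definition of $\lambda_1$ gives $\mathrm{Var}[h]\ge\lambda_1pq\,a^2$. Thus $A_1(\pi)\ge\lambda_1A_1(C)$. Directly from the formulas,
$$A_2(\pi)=\lambda_2A_2(C),\qquad A_4(\pi)=\lambda_4A_4(S),\qquad A_5(\pi)=\lambda_5A_5(S).$$
For $l\ne j$, we have $\mathbb E[x_l\mid P_j]=-x_j/(M-1)$. Put $\tilde r^j=r^{jj}-\sum_{l\ne j}r^{jl}/(M-1)$. Apply Jensen's inequality given $P_j$, and then the definition of $\lambda_3$ in each coordinate:
$$A_3(\pi)\ge\frac n{n-1}\sum_j\mathbb E\big[v\,\|u^j+x\tilde r^j\|^2\big]\ge\lambda_3A_3(S).$$
Summing proves the variance inequality, and hence $G_{\rm Var}\le1/(a_C+a_S)$.

Since $a_C\le\lambda_1\le t$ and
$$a_S\le\lambda_5=(1-t)^2-\frac{\mathrm{Var}[v]}{(M-1)(pq)^2},\tag{10}$$
the inequality for the mean squared error follows from (3).

It remains to attain the bound. Each $\lambda_k$ is attained by an expression (8) in which only the $k$th term is nonzero:

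- For $k=1$, take $h_1(P)=-h_2(P)=P+cP(1-P)$ with the minimizing $c$.
- For $k=3$, take a centered $u^1\ne0$ and $r^{11}=cu^1$ with the minimizing $c$.
- For $k=2,4,5$, take any nonzero array of the required type. These exist because $M,n\ge4$.

Add an expression attaining $a_C$, scaled to variance $1$ under $C$, to an expression attaining $a_S$, scaled to variance $1$ under $S$. By Lemma 15, the sum has variance $1$ under both classical designs and variance $a_C+a_S$ under $\pi$.

This sum is a quadratic polynomial in $Z$, so up to a constant it equals $\sum_i\ell_iX_i+\sum_{i<k}d_{ik}X_iX_k$. Since $\sum_{i<k}X_iX_k=-Npq/2$ is nonrandom, we may add a common constant to the $d_{ik}$ to make them nonnegative. Set $T_{ik}=T_{ki}=Npq\,d_{ik}/2$, and choose $\alpha$ to match $\ell$. By (2), this monotone model attains the bound. $\square$

### B.4 Proof of Corollary 9

(a) If $s=0$, then $\lambda_1=t$ and $\lambda_3=1-t$. The numerators of $\lambda_2$ and $\lambda_4$ are nonnegative, so enlarging their denominators gives lower bounds. Using (7) and $\mathbb E[x^4]\le pq$,
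$$\lambda_2\ge t^2-\frac{M-1}{(M^2-3M+3)pq}\ge t^2-\frac2{Mpq}.$$
Using $\mathbb E[v^2]\ge\mathbb E[v]^2$,
$$\lambda_4\ge\frac{\mathbb E[v^2]-\nu_n\mathbb E[v]}{(pq)^2}\ge(1-t)^2-\frac1{npq}.$$
Finally, (10) and $\mathrm{Var}[v]\le pq/4$ give $\lambda_5\ge(1-t)^2-1/(Mpq)$. The claim follows from $t^2+(1-t)^2\ge1/2$.

(b) The values $\lambda_1$ and $\lambda_3$ depend only on the distribution of $P$. By (7) and (10), $\lambda_2\to t^2$ and $\lambda_5\to(1-t)^2$. Also $\lambda_4\to\mathbb E[v^2]/(pq)^2\ge(1-t)^2$. This gives the limit, which is infinite exactly when $\lambda_1=\lambda_3=0$.

If $\lambda_1=0$, a nonconstant polynomial of degree at most two is constant on the support of $P$. As $t>0$, the support has exactly two points. If $\lambda_3=0$, some $1+cx$ vanishes at every support point in $(0,1)$. As $t<1$, there is exactly one such point. So $\pi$ is a partial population design.

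Conversely, $P-v/(1-y)$ is constant on $\{0,y\}$, and $P+v/y$ is constant on $\{y,1\}$, so $\lambda_1=0$. In both cases $y\ne p$, and $c=-1/(y-p)$ gives $\lambda_3=0$. $\square$

### B.5 Proof of Example 10

Here $d_{ik}$ is proportional to $\gamma_i+\gamma_k$ within clusters and is zero across them. Hence $H^0$, the $H^j$, the $K^{jl}$, and the $r^{jl}$ with $l\ne j$ all vanish. By the assumptions on $\gamma$, some $e_j-\bar e$ is nonzero and some $r^{jj}$ is nonzero.

Changing $\alpha$ adds an arbitrary linear form to (8). We can therefore arrange that
$$h_j(P)=\text{const}+(e_j-\bar e)P(P-y),\qquad u^j=-(y-p)r^{jj}.$$
Then $A_1(\pi)=A_3(\pi)=0$. However, $A_1(C)>0$ because $y\ne1$, and $A_3(S)>0$ because $y\ne p$. $\square$

## C Analysis for the Nonlinear Interference Model

### C.1 Proof of Theorem 11

Let $W=\bar\gamma$ and $R=\sqrt{\mathrm{MSE}_\pi}$, and let $\|\cdot\|_2$ be the $L^2$ norm of a random variable. Adding and subtracting $\gamma_iZ_i$ in (4) gives $\hat\tau-TTE=L(Z)-\Delta(Z)$, where
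$$L(Z)=\sum_i\frac{\alpha_i+q(\beta_i+\gamma_i)}{Npq}X_i,\qquad\Delta(Z)=\frac1N\sum_i\Big\{\frac{Z_i}p\big(\gamma_i-g_i(Z)\big)+\frac{1-Z_i}q\,g_i(Z)\Big\}.$$
We have $0\le\Delta\le W/(pq)$. Since $L$ has mean zero, $\mathbb E[\Delta]\le R$. Let $\sigma_S^2$ and $\sigma_C^2$ be the variances of $L$ under the classical designs. By (5), its variance under $\pi$ is $t\sigma_C^2+(1-t)\sigma_S^2$.

**Step 1: a lower bound on the bias.** Condition on the proportions, and take $i\in\mathcal C_j$ with $0<P_j<1$. Let $m_z$ be the conditional mean of $g_i$ given $Z_i=z$. When $Z_i=1$, the rest of $\mathcal C_j$ has one fewer treated unit than when $Z_i=0$, and the other clusters have the same law. Monotonicity gives $m_1\le m_0$.

The $i$th term in braces therefore has conditional mean
$$\frac{P_j}p(\gamma_i-m_1)+\frac{1-P_j}q\,m_0\ge v_j(\gamma_i-m_1+m_0)\ge v_j\gamma_i .$$
The lower bound $v_j\gamma_i$ is trivial when $P_j\in\{0,1\}$. Averaging gives
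$$pq(1-t)W\le\mathbb E[\Delta]\le R.\tag{11}$$

**Step 2: the case $t\le1/2$.** By (11), $\Delta\le2R/(pq)^2$ for every assignment. Hence
$$\sigma_S\le\sqrt2\,\|L(Z)\|_2\le\sqrt2\Big(1+\frac2{(pq)^2}\Big)R .$$
Since $\sqrt{\mathrm{MSE}_S}\le\sigma_S+2R/(pq)^2$, this proves the first claim. From now on, let $t>1/2$.

**Step 3: coupling with the cluster-based design.** The vertices of $\{z\in[0,1]^M:\sum_jz_j=pM\}$ are binary. So there is a random binary vector with $pM$ ones and mean $\pi$. Apply one independent uniform permutation to this vector and to $\pi$, obtaining $B$ and $(P_1,\dots,P_M)$. Given the proportions, draw $Z$ independently of $B$. Set $Z_i'=B_j$ for $i\in\mathcal C_j$. Then $Z$ follows $\pi$ and $Z'$ follows $C$.

The pairs $(P_j,B_j)$ are exchangeable, and $B$ has a fixed number of ones. Hence $\mathbb E[P_j\mid B]=\mathbb E[P_j\mid B_j]$. Since $\mathbb E[B_j\mid P_j]=P_j$, this equals $\mathbb E[P^2]/p=p+qt$ when $B_j=1$, and $\mathbb E[v]/q=p-pt$ when $B_j=0$. It follows that
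$$\mathbb E[L(Z)\mid B]=tL(Z'),\qquad\mathbb P(Z_i\ne Z_i'\mid B)\le1-t .$$
Let $\bar\Delta=\mathbb E[\Delta(Z)\mid B]\ge0$. Jensen's inequality gives
$$\|tL(Z')-\bar\Delta\|_2\le R.\tag{12}$$

**Step 4: the linear part.** By (12), $t\,\mathbb E|L(Z')|\le R+\mathbb E[\bar\Delta]\le2R$. Thus $\mathbb E|L(Z')|\le4R$.

The variable $L(Z')$ is a sum of $m=pM$ draws without replacement from a centered list of $M$ numbers. Let $\mu_2,\mu_4$ be the moments of this list. Then $\mu_4\le M\mu_2^2$ and $\sigma_C^2\ge qm\mu_2$. Theorem 4 of Hoeffding (1963) states that the mean of a continuous convex function of such a sum is at most its mean under sampling with replacement. Hence
$$\mathbb E[L(Z')^4]\le m\mu_4+3m^2\mu_2^2\le k_p\sigma_C^4,\qquad k_p=\frac{3+1/p}{q^2}.$$
Hölder's inequality gives $\sigma_C^6\le(\mathbb E|L(Z')|)^2\,\mathbb E[L(Z')^4]$. Therefore $\sigma_C\le4\sqrt{k_p}\,R$. By (12), we also have $\|\bar\Delta\|_2\le R+\sigma_C$.

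**Step 5: the interference part.** We claim that
$$\Delta(Z')\le\Delta(Z)+\frac1{Npq}\sum_j\sum_{i\in\mathcal C_j}\Big(\gamma_i\mathbf 1\{Z_i\ne Z_i'\}+\sum_{k\notin\mathcal C_j}T_{ik}\mathbf 1\{Z_k\ne Z_k'\}\Big).$$
To see this, consider the $i$th term in braces in $\Delta$. If $Z_i\ne Z_i'$, its value at $Z'$ is at most $\gamma_i/(pq)$. If $Z_i=Z_i'$, first change the assignment on the cluster of $i$ from $Z$ to $Z'$. This gives every cluster-mate the same treatment as $i$, so by monotonicity the term does not increase. Each remaining change, at a unit $k$ outside the cluster, increases it by at most $T_{ik}/(pq)$. This proves the claim.

Taking expectations given $B$ and using (11),
$$0\le\Delta(Z')\le\bar\Delta+\frac{(1+\Lambda)(1-t)W}{pq}\le\bar\Delta+\frac{(1+\Lambda)R}{(pq)^2}.$$
Together with Step 4, this gives
$$\sqrt{\mathrm{MSE}_C}\le\sigma_C+\|\Delta(Z')\|_2\le\Big(1+8\sqrt{k_p}+\frac{1+\Lambda}{(pq)^2}\Big)R.\qquad\square$$

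### C.2 Proof of Example 12

The function $\psi$ has Lipschitz constant $3\Lambda_0$, and at most a third of each unit's neighbors lie outside its cluster. Hence $\Lambda\le\Lambda_0$. Also $TTE=1$.

Fix an even $M$ for which the designs exist, and let $n\to\infty$ through admissible even values. For $i\in\mathcal C_j$ with partner cluster $\mathcal C_{j'}$, the hypergeometric mean and variance formulas give
$$\mathbb E\Big[\Big(\rho_i-\frac{2P_j+P_{j'}}3\Big)^2\Big]=O(1/n),$$
uniformly in $i$. Replacing each $Y_i$ by $\psi((2P_j+P_{j'})/3)$ therefore changes $\hat\tau$ by $o(1)$ in $L^2$. After this replacement, the three designs behave as follows.

- Under $S$, all outcomes are equal, so the squared error is $1$.
- Under $C$, treated units have outcome $1$. A control unit has outcome $1$ if its partner cluster is treated, and $0$ otherwise. The former has probability $pM/(M-1)$, so the squared bias is at least $p^2$.
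- Under $\pi$, since $2y/3\ge1/3$, a unit has outcome $1$ if its own cluster has proportion $y$, and $0$ otherwise. The absolute error is the fraction of control units that lie in such clusters, which is $p(1-y)/(qy)=p/\{q(\Lambda_0-1)\}$.

Taking the ratio gives $\liminf_{n\to\infty}G_{\rm MSE}(\pi)\ge q^2(\Lambda_0-1)^2$. $\square$
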